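\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Least gain of linear relative-output coupling\\
for synchronization of unstable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the least gain with which $p$
identical stabilizable, detectable, and exponentially unstable
continuous-time linear systems can be synchronized when all of them
apply the same causal linear law to a weighted sum of relative
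outputs. The law may be dynamic and time-varying. It must work for
every fixed connected directed network whose nonzero Laplacian
eigenvalues have real part at least $\delta$ and modulus at most
$R\delta$. If $CA^{r-1}B$ is the first nonzero Markov parameter, the
least $L_{2}$ gain is of order
$\delta^{-1}R^{\max\{0,\,rp/(p+2)-1\}}$, uniformly in $p$, $\delta$,
and $R$. This order is attained by periodic laws that share a clock.
In particular, for $p\geq3$ a finite-gain law that needs no bound $R$
exists if and only if $CB\neq0$. For undirected networks the condition
is $CB\neq0$ or $CAB\neq0$. No minimum-phase assumption is made.
\end{abstract}

\section{Introduction}

A controller for a network often has to be designed before the network
is known. For identical linear systems $\dot x=Ax+Bu$, $y=Cx$, Tuna
\cite{tuna08} showed that very little need be known if $C=I$ or $B=I$.
One static gain, computed from a Riccati equation, synchronizes all
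fixed connected directed networks whose nonzero Laplacian eigenvalues
have real part at least $\delta$. Neither the number of systems nor an
upper bound on the coupling enters the design. It is natural to ask
how far these two theorems can be merged, so as to cover systems that
are neither fully measured nor fully actuated.

They can be merged if the controllers exchange their internal states
\cite{li10,zhang11}. If instead, as in \cite{tuna08}, a system receives
nothing but a weighted sum of relative outputs, the known designs
restrict the dynamics. The low-gain design of \cite{seo09} excludes
exponentially unstable modes, and the design of \cite{grip15} is for
minimum-phase systems. Even the recent adaptive law of
\cite{stoorvogel26} for this information structure assumes minimum
phase and relative degree one. The impossibility results that we know
of concern static gains \cite{tuna09,xia15} or time-invariant
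compensators \cite{liu24}.

Here we answer the question for causal linear laws, with arbitrary
memory and time dependence, used identically by all systems. We assume
stabilizability, detectability, and that $A$ has an eigenvalue with
positive real part. Let $R\delta$ bound the moduli of the Laplacian
eigenvalues, and let $CA^{r-1}B$ be the first nonzero Markov parameter.
We show that the least $L_{2}$ gain that works for all such networks is
of order $\delta^{-1}R^{\kappa}$, with $\kappa$ as follows.
\begin{center}
\begin{tabular}{ll}
networks & exponent $\kappa$\\ \hline
directed, $p$ systems & $\max\{0,\ rp/(p+2)-1\}$\\
directed, any number of systems & $r-1$\\
undirected, any number of systems & $\max\{0,\ r/2-1\}$
\end{tabular}
\end{center}
The constants depend on $(A,B,C)$ alone. Both theorems of
\cite{tuna08} belong to the case $r=1$. Their conclusion extends, with
a periodic law, to every system of this kind that has $CB\neq0$,
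whatever its zeros. When $CB=0$ it fails already for three systems.

Apart from \cite{tuna08}, two lines of work are closest to ours. Liu,
Saberi, and Stoorvogel \cite{liu24} give conditions, necessary in the
single-input single-output case, under which one time-invariant law
works on all connected networks. Relative degree one is among them. In
the gain margin problem, which corresponds to $p=2$, a scalar plant
with a pole and a zero in the open right half-plane admits only a
bounded ratio $R$ under time-invariant control \cite{tannenbaum80},
whereas periodic control can reach any prescribed finite ratio
\cite{kpt85,francis88}. Time-invariant obstructions therefore do not
settle our question. To our knowledge the sharp growth of the gain in
$R$, and its dependence on $p$, have not been determined before.

Several ingredients are borrowed. The reduction to one equation per
eigenvalue is standard \cite{pecora98,fax04}. Bounding a Lyapunov
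exponent from below by subharmonicity is an idea of Herman
\cite{herman83}. Splitting a period into estimation and control phases
is used in Miller's linear periodic controllers \cite{miller03}. Loops
with fractional slope go back to Bode \cite{bode45}, and the sector
that contains Laplacian spectra to Dmitriev and Dynkin
\cite{dmitriev46}.

After fixing notation we formulate the problem in
Section~\ref{sec:problem}. Section~\ref{sec:main} proves the matching
bounds. Section~\ref{sec:marginal} gives an integral constraint that
also covers marginally unstable systems, such as chains of integrators.

\section{Notation and definitions}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm,
$M^{\dagger}$ for the pseudoinverse of $M$, $\jj$ for the imaginary
unit, and $\one$ for the vector of ones. Powers and arguments of
complex numbers take their principal values. We set $\infty^{0}=1$.

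As in \cite{tuna08}, a matrix $\Gamma=[\gamma_{ij}]\in\Real^{p\times
p}$, $p\geq2$, is called {\em connected} if its off-diagonal entries
are nonnegative, $\Gamma\one=0$, and the graph with an arc from $i$ to
$j$ whenever $\gamma_{ij}>0$ has a node reachable from all others. The
Laplacian $-\Gamma$ then has a simple eigenvalue at zero, and its other
eigenvalues have positive real parts.

By a {\em class} $\G$ we mean one of the following sets. Each comes
with a number $\nu\in[1,2]$.
\begin{itemize}
\item $\G_{p}$, the connected $p\times p$ matrices, with $\nu=1+2/p$;
\item $\G_{\rm all}$, the connected matrices of all sizes, with $\nu=1$;
\item $\G_{\rm sym}$, the symmetric connected matrices of all sizes,
with $\nu=2$.
\end{itemize}
For $\Gamma\in\G$ the nonzero eigenvalues of $-\Gamma$ lie in the
sector
\[
\Sigma_{\nu}:=\{\lambda\in\Complex:\ \re\lambda>0,\
|\arg\lambda|\leq\pi-\nu\pi/2\}\,.
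\]
This is clear for the last two classes. For $\G_{p}$ it is known
\cite{dmitriev46,agaev05}, and a proof is included in the Appendix.
Given $\delta>0$ and $R\in[1,\infty]$, we let $\G(\delta,R)$ be the set
of $\Gamma\in\G$ such that every nonzero eigenvalue $\lambda$ of
$-\Gamma$ satisfies $\re\lambda\geq\delta$ and $|\lambda|\leq R\delta$.

Signals are locally square integrable functions on $[0,\infty)$. For
$\beta\geq0$ let
\[
\|z\|_{\beta,t}:=\Big(\int_{0}^{t}e^{-2\beta\tau}|z(\tau)|^{2}d\tau\Big)^{1/2},
\qquad \|z\|_{\beta}:=\|z\|_{\beta,\infty}\,.
\]
A {\em linear law} is a linear map $K$ between real signals such that,
for some $\beta\geq0$ and $g<\infty$,
\begin{equation}\label{eqn:law}
\|Kz\|_{\beta,t}\leq g\|z\|_{\beta,t}\quad\mbox{for all $z$ and $t$.}
\end{equation}
We denote the least such $g$ by $\|K\|_{\beta}$ and call
$\|K\|_{0}\in[0,\infty]$ the {\em gain} of $K$. For a static law the
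gain is the matrix norm. Inequality \eqref{eqn:law} implies causality,
and integration by parts shows that $\|K\|_{\beta}$ is nonincreasing in
$\beta$. We extend $K$ to complex signals by linearity, which preserves
\eqref{eqn:law}. Every linear compensator with bounded time-varying
coefficients, stable or not, defines a linear law when started from
rest. Constant delays and resets of the state to zero are allowed too.

\section{Problem statement}\label{sec:problem}

\subsection{Systems under study}

The array consists of the systems
\begin{equation}\label{eqn:system}
\dot x_{i}=Ax_{i}+Bu_{i}\,,\quad y_{i}=Cx_{i}\,,\quad i=1,\ldots,p\,,
\end{equation}
with $x_{i}\in\Real^{n}$, $u_{i}\in\Real^{m}$, and
$y_{i}\in\Real^{\ell}$. They are coupled through a fixed connected
$\Gamma$ and a common linear law $K$:
\begin{equation}\label{eqn:z}
u_{i}=Kz_{i}\,,\qquad z_{i}=\sum_{j=1}^{p}\gamma_{ij}(y_{j}-y_{i})\,.
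\end{equation}
The closed loop has a unique solution for each initial state, by the
contraction argument in Lemma~\ref{lem:growth} below. We say that $K$
{\em synchronizes} $\Gamma$ if $x_{i}(t)-x_{j}(t)\to0$ for all $i,j$
and all initial states. It does so {\em exponentially} if these
differences are $O(e^{-\epsilon t})$ for some $\epsilon>0$, which may
depend on $\Gamma$. A law synchronizes a set of matrices if it
synchronizes each member.

\subsection{Assumptions made}

Let $\alpha$ be the largest real part of an eigenvalue of $A$.

\smallskip
{\bf (A1)} $(A,B)$ is stabilizable and $(C,A)$ is detectable.

{\bf (A2)} $\alpha>0$.
\smallskip

\noindent
In Section~\ref{sec:marginal} we relax (A2) to $\alpha\geq0$. In either
case $G(s):=C(sI-A)^{-1}B$ has a pole, so it is not identically zero.
We may therefore define
\[
r:=\min\{k\geq1:\ CA^{k-1}B\neq0\}\,,\qquad
\kappa:=\max\{0,\ r/\nu-1\}\,.
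\]
Thus $r$ is the smallest relative degree among the entries of $G$.

\subsection{Objectives}

Let $g^{*}(\G,\delta,R)$ be the infimum of $\|K\|_{0}$ over the linear
laws that synchronize $\G(\delta,R)$, with $\inf\emptyset=\infty$. The
law may depend on $A$, $B$, $C$, $\G$, $\delta$, and $R$.

\smallskip
{\bf (O1)} Bound $g^{*}(\G,\delta,R)$ from below.

{\bf (O2)} Construct a law that meets the bound up to a factor
depending only on $(A,B,C)$.

\section{Main result}\label{sec:main}

We use two standard tools. First, if a proper rational transfer matrix
is bounded by $g$ on $\re s\geq\beta$, then the associated convolution
satisfies \eqref{eqn:law}, by Plancherel's theorem. Second, the
logarithm of the norm of a holomorphic matrix function is subharmonic.
A function that is subharmonic in an annulus or a half-disc, and upper
semicontinuous on its closure, is at each interior point at most the
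integral of its boundary values against harmonic measure
\cite{ransford95}.

For a linear law $K$ and $\lambda\in\Complex$ consider
\begin{equation}\label{eqn:mode}
\dot\xi=A\xi+Bu\,,\qquad u=Kz\,,\qquad z=-\lambda C\xi\,,
\end{equation}
and write its solution as $\xi(t)=\Phi_{\lambda}(t)\xi(0)$. Note that
$\Phi_{0}(t)=e^{At}$. If $\Gamma v=-\lambda v$ with $\lambda\neq0$ and
$v\neq0$, then the real and imaginary parts of $x_{i}=v_{i}\xi$ solve
\eqref{eqn:system}--\eqref{eqn:z}, and the entries of $v$ are not all
equal. Hence, for every nonzero eigenvalue $\lambda$ of $-\Gamma$,
\begin{equation}\label{eqn:necessary}
K\mbox{ synchronizes }\Gamma\quad\Longrightarrow\quad
\Phi_{\lambda}(t)\to0\,.
\end{equation}
The convergence is exponential if the synchronization is.

The first three lemmas give the lower bound. We begin by showing that
\eqref{eqn:mode} grows at a rate of order at most $|\lambda|^{1/r}$.
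Put $c_{G}:=2|C||B||A|^{r-1}$, where $|A|^{0}:=1$.

\begin{lemma}\label{lem:growth}
Let $\|K\|_{\beta}=g<\infty$ and $\bar\beta:=\max\{1,\beta,2|A|\}$.
Then $\Phi_{\lambda}(t)$ is entire in $\lambda$ for each $t$. For
$\Lambda>0$ and $|\lambda|\leq\Lambda$,
\[
|\Phi_{\lambda}(t)|\leq(1+2g\Lambda|B||C|)\,e^{\beta_{\Lambda}t}\,,
\qquad
\beta_{\Lambda}:=\max\{\bar\beta,\ (2c_{G}g\Lambda)^{1/r}\}\,.
\]
\end{lemma}

\begin{proof}
Write $b=\beta_{\Lambda}$. The series
$G(s)=\sum_{k\geq r}CA^{k-1}Bs^{-k}$ gives $|G(s)|\leq c_{G}b^{-r}$ for
$\re s\geq b$. With $y_{0}(t):=Ce^{At}\xi(0)$, equation
\eqref{eqn:mode} reads
\[
u=-\lambda Ky_{0}-\lambda KGu\,.
\]
For $|\lambda|\leq\Lambda$ the operator $\lambda KG$ has norm at most
$1/2$ with respect to each $\|\cdot\|_{b,t}$. So the solution exists,
is unique, and is given by the Neumann series, which is a power series
in $\lambda$. Since $2(b-|A|)\geq1$ we have
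$\|y_{0}\|_{b}\leq|C||\xi(0)|$, and hence
$\|u\|_{b}\leq2g\Lambda|C||\xi(0)|$. Variation of constants and the
Cauchy--Schwarz inequality give
$|\xi(t)|\leq e^{bt}(|\xi(0)|+|B|\|u\|_{b})$. This proves the bound. As
$\Lambda$ is arbitrary, the dependence on $\lambda$ is entire.
\end{proof}

Next we realize a prescribed eigenvalue while keeping the rest of the
spectrum under control.

\begin{lemma}\label{lem:network}
Let $\G$ be a class, $\delta>0$, and $\mu\in\Sigma_{\nu}\cup\{0\}$. If
$\mu=0$ or $3|\mu|^{2}/\re\mu\leq(R-1)\delta$, then $\delta+\mu$ is an
eigenvalue of $-\Gamma$ for some $\Gamma\in\G(\delta,R)$.
\end{lemma}

\begin{proof}
Let $S$ be the $p\times p$ cyclic shift. For $a,b\geq0$ and an integer
$k$ define
\[
-\Gamma=(\delta+a)(I-\one\one^{T}/p)+b(I-S^{k})\,.
\]
The off-diagonal entries of $\Gamma$ are positive, so $\Gamma$ is
connected. The nonzero eigenvalues of $-\Gamma$ are
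$\delta+a+b(1-\omega^{k})$, where $\omega\neq1$ is a $p$th root of
unity. They have real part at least $\delta$ and modulus at most
$\delta+a+2b$. For real $\mu$ take $a=\mu$ and $b=0$. Then $\Gamma$ is
symmetric, so this also settles the class $\G_{\rm sym}$.

For nonreal $\mu$ we may assume $\im\mu>0$, because $\Gamma$ is real.
Write $\mu=|\mu|(\sin\varphi+\jj\cos\varphi)$ with
$\pi/p\leq\varphi<\pi/2$; for $\G_{\rm all}$ choose $p$ large enough
for this to hold. Let $k=\lfloor p\varphi/\pi\rfloor$ and
$\psi=k\pi/p$, so that $\varphi/2<\psi\leq\varphi$. Take
\[
a=|\mu|(\sin\varphi-\cos\varphi\tan\psi)\,,\qquad
b=\frac{|\mu|\cos\varphi}{2\sin\psi\cos\psi}\,.
\]
For $\omega=e^{-2\pi\jj/p}$ we have
$1-\omega^{k}=2\sin\psi\,(\sin\psi+\jj\cos\psi)$, whence
$a+b(1-\omega^{k})=\mu$. Moreover $0\leq a\leq|\mu|$ and
$b\leq|\mu|/(2\sin\psi)\leq|\mu|/\sin\varphi$. Thus
$a+2b\leq3|\mu|/\sin\varphi=3|\mu|^{2}/\re\mu$.
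\end{proof}

\begin{lemma}\label{lem:lower}
Assume (A1) and (A2). Let $K$ synchronize $\G(\delta,R)$.
\begin{enumerate}
\item[(i)] If $\beta\geq0$ and $(25\bar\beta/\alpha)^{2}<R<\infty$,
with $\bar\beta$ as in Lemma~\ref{lem:growth}, then
\[
\|K\|_{\beta}\geq\frac{(\alpha/25)^{r}}{2c_{G}}\,
\delta^{-1}R^{\,r/\nu-1}\,.
\]
\item[(ii)] For every $R$ we have $\|K\|_{0}\geq c_{0}\delta^{-1}$,
where $c_{0}>0$ depends only on $(A,B,C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $g:=\|K\|_{\beta}<\infty$. Note that $R>25$, since
$\bar\beta\geq\alpha$. Put $\rho:=(R-1)\delta/12$, and on the annulus
$1\leq|w|\leq e$ define
\[
\mu(w):=-\rho\,w\,(1-1/w)^{\nu}\,.
\]
This function is continuous, and holomorphic in the interior. It
satisfies $|\delta+\mu(w)|\leq\delta+4e\rho\leq R\delta$.

We first check that the inner circle is mapped to eigenvalues of
admissible networks. We have $\mu(1)=0$. Every other point of that
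circle is $w=-e^{-2\jj\psi}$ with $|\psi|<\pi/2$. There
$1-1/w=2\cos\psi\,e^{\jj\psi}$, so
\[
\mu(w)=\rho\,(2\cos\psi)^{\nu}e^{-\jj(2-\nu)\psi}\,.
\]
Hence $\mu(w)\in\Sigma_{\nu}$ and
$|\mu(w)|^{2}/\re\mu(w)\leq\rho(2\cos\psi)^{\nu}/\cos\psi\leq4\rho$.
Lemma~\ref{lem:network} and \eqref{eqn:necessary} now give
\begin{equation}\label{eqn:inner}
\Phi_{\delta+\mu(w)}(t)\to0\quad\mbox{whenever }|w|=1\,.
\end{equation}

The uncoupled system corresponds to a point close to that circle.
Indeed $\mu(2)\leq-\rho/2\leq-\delta$, so $\mu(w_{0})=-\delta$ for some
$w_{0}\in(1,2]$. Then $(1-1/w_{0})^{\nu}\leq\delta/\rho\leq25/(2R)$,
and
\begin{equation}\label{eqn:w0}
\log w_{0}\leq w_{0}-1\leq2(1-1/w_{0})\leq25R^{-1/\nu}\,.
\end{equation}

For $t\geq1$ consider the continuous subharmonic function
\[
h_{t}(w):=\max\{0,\ t^{-1}\log|\Phi_{\delta+\mu(w)}(t)|\}\,.
\]
Since $|e^{At}|\geq e^{\alpha t}$, we have $h_{t}(w_{0})\geq\alpha$.
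Lemma~\ref{lem:growth} gives $h_{t}\leq\beta_{R\delta}+O(1/t)$
uniformly on the annulus, and \eqref{eqn:inner} gives $h_{t}\to0$
pointwise on the inner circle. The harmonic measure of the outer
circle, seen from $w_{0}$, is $\log w_{0}$. Bound $h_{t}(w_{0})$ by the
boundary integral and let $t\to\infty$. Dominated convergence yields
$\alpha\leq\beta_{R\delta}\log w_{0}$. By \eqref{eqn:w0},
\[
\beta_{R\delta}\geq\alpha R^{1/\nu}/25\geq\alpha R^{1/2}/25>\bar\beta\,.
\]
Therefore $(2c_{G}gR\delta)^{1/r}\geq\alpha R^{1/\nu}/25$, which is the
claim.

(ii) We may assume $g:=\|K\|_{0}<\infty$. Fix $\theta\in(0,\alpha)$
that is not the real part of an eigenvalue of $A$, and let
$N:=\sup_{\omega\in\Real}|((\theta+\jj\omega)I-A)^{-1}B|$. Start
\eqref{eqn:mode}, with $\lambda=\delta$, at an eigenvector of $A$ whose
eigenvalue has real part $\alpha$. By Lemma~\ref{lem:network} and
\eqref{eqn:necessary} the solution tends to zero. Thus
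$0<\|\xi\|_{\theta}<\infty$ and
$\|u\|_{\theta}\leq g\delta|C|\|\xi\|_{\theta}$. Extend the solution to
$t<0$ with $u=0$. Then $e^{-\theta t}\xi(t)$ is square integrable on
the whole line, and the Fourier transform gives
$\|\xi\|_{\theta}\leq N\|u\|_{\theta}$. Hence $g\delta\geq1/(N|C|)$.
\end{proof}

We turn to the construction. By watching $z$ in \eqref{eqn:mode} while
$u=0$, a controller learns $\lambda$ times the observable part of the
state. It remains to divide by the unknown $\lambda$. We do this with a
scalar tracking loop run over a finite interval. The next lemma
supplies the filter for that loop.

\begin{lemma}\label{lem:filter}
For each $k\geq1$ there is a constant $c$, depending only on $k$ and
$r$, with the following property. If $\nu\in[1,2]$, $R\in[1,\infty]$,
and $R^{\kappa}<\infty$, then some proper real rational function $H$
satisfies
\begin{equation}\label{eqn:filter}
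|H(s)|\leq cR^{\kappa}\,,\qquad |1+\lambda s^{-r}H(s)|\geq k/|s|
\end{equation}
for all $\re s\geq1$ and all $\lambda\in\Sigma_{\nu}$ with
$\re\lambda\geq1$ and $|\lambda|\leq R$.
\end{lemma}

\begin{proof}
If $r=1$, take $H=k$.

If $r=\nu=2$, take $H(s)=a^{2}s/(s+a)$ with $a=4k$. Then
$|H|\leq a^{2}$ and
\[
1+\lambda s^{-2}H(s)=\frac{s^{2}+as+\lambda a^{2}}{s(s+a)}\,.
\]
Here $\lambda\geq1$ is real, so the numerator has conjugate roots with
real part $-a/2$. Both are at distance at least $a/2$ from $s$, and one
is at distance at least $|s+a/2|\geq|s+a|/2$. This gives
\eqref{eqn:filter}.

In all other cases $r>\nu$, so $R$ is finite. We use a loop of slope
$-\nu$, cut off at high frequency by
\[
f(\zeta):=\frac{1+(r+2)\zeta}{(1+\zeta)^{r+1}}\,.
\]
For $\re\zeta\geq0$ we have $|f(\zeta)|\leq(r+2)|1+\zeta|^{-r}$. Since
$f(0)=f'(0)=1$, there is $\varepsilon\in(0,1/4]$, depending only on
$r$, such that $\log f$ is holomorphic with $|(\log f)'-1|\leq1$ on
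$|\zeta|\leq\varepsilon$. On this disc $|\log f|\leq1/2$, so
$|f|\geq1/2$. Integrating $(\log f)'$ vertically from the real axis
shows that, on the same disc,
\begin{equation}\label{eqn:lead}
0\leq\arg f(\zeta)\leq2\im\zeta\leq\arg\zeta
\quad\mbox{if }\re\zeta>0,\ \im\zeta\geq0\,.
\end{equation}
Put $a:=2(k+1)$, $b:=8(k+2)$, and $V:=(2b(r+2)R)^{1/\nu}\geq2$. Define
\[
L(s):=b\,v^{-\nu}f(\zeta)\,,\qquad\mbox{where } v:=1+s/a\,,\quad
\zeta:=\varepsilon v/V\,.
\]
We claim that $|1+\lambda L(s)|\geq(k+1)/|s|$ for all $s$ and $\lambda$
under consideration. There are three cases.
\begin{enumerate}
\item[(a)] $|s|\leq a$. Then $|v|\leq2$ and $|\zeta|\leq\varepsilon$,
so $|\lambda L|\geq b/8=k+2$. The claim follows because $|s|\geq1$.
\item[(b)] $|s|>a$ and $|v|\leq V$. By \eqref{eqn:lead} and conjugate
symmetry, $|\arg L|\leq\nu|\arg v|$. Therefore
\[
|\arg(\lambda L)|\leq\pi-\nu(\pi/2-|\arg v|)\leq\pi/2+|\arg v|\,.
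\]
The distance from $-1$ to the sector so described is $\cos(\arg v)$,
and $\cos(\arg v)\geq1/|v|\geq a/(2|s|)=(k+1)/|s|$.
\item[(c)] $|s|>a$ and $|v|>V$. Then
$|\lambda L|\leq Rb(r+2)V^{-\nu}=1/2$, so
$|1+\lambda L|\geq1/2\geq(k+1)/|s|$.
\end{enumerate}
Let $H_{0}(s):=s^{r}L(s)$. From $|s|\leq a|v|$ we get
\[
|H_{0}(s)|\leq a^{r}b(r+2)\,(V/\varepsilon)^{r-\nu}\,
\frac{|\zeta|^{r-\nu}}{|1+\zeta|^{r}}\,.
\]
The last fraction is at most one and tends to zero as $s\to\infty$.
Also
$(V/\varepsilon)^{r-\nu}\leq(2b(r+2)/\varepsilon)^{r}R^{\kappa}$. So
$H_{0}$ satisfies a bound of the required form.

It remains to make the filter rational. As a function of $1-2/s$, which
maps $\re s>1$ onto the unit disc, $H_{0}$ is holomorphic, continuous
on the closed disc, and has real Taylor coefficients. Its Fej\'er means
converge uniformly. Hence some real polynomial $H$ in $1-2/s$ satisfies
$|H-H_{0}|\leq1/R$ on $\re s\geq1$. Since
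$|\lambda s^{-r}(H-H_{0})|\leq1/|s|$, this $H$ satisfies
\eqref{eqn:filter}.
\end{proof}

\begin{lemma}\label{lem:upper}
Assume (A1) and $\alpha\geq0$. There is a constant $c_{2}$, depending
only on $(A,B,C)$, such that the following holds whenever
$R^{\kappa}<\infty$. Some finite-dimensional periodic linear law, whose
state is reset once per period, has gain at most
$c_{2}\delta^{-1}R^{\kappa}$ and synchronizes $\G(\delta,R)$
exponentially. Under this law $x_{i}(t)-\bar x(t)\to0$ for all $i$,
where
\[
\bar x(t):=e^{At}\sum_{i=1}^{p}\varrho_{i}x_{i}(0)\,,\qquad
\varrho^{T}\Gamma=0\,,\quad\varrho^{T}\one=1\,.
\]
\end{lemma}

\begin{proof}
Replacing $(\Gamma,K)$ by $(\Gamma/\delta,\delta K)$, we may assume
$\delta=1$. Define
\[
W_{o}:=\int_{0}^{1}e^{A^{T}t}C^{T}Ce^{At}dt\,,\qquad
W_{c}:=\int_{0}^{1}e^{At}BB^{T}e^{A^{T}t}dt\,.
\]
Then $Q:=W_{o}^{\dagger}W_{o}$ is the orthogonal projection whose
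kernel is the unobservable subspace, and the range of $W_{c}$ is the
reachable subspace. Let $\Pi$ be the spectral projection of $A$ for the
closed right half-plane. By (A1),
\begin{equation}\label{eqn:kalman}
Ce^{At}Q=Ce^{At}\,,\qquad\Pi Q=\Pi\,,\qquad
\operatorname{range}\Pi\subset\operatorname{range}W_{c}\,.
\end{equation}
The matrix $M:=e^{3A}(I-\Pi)$ has spectral radius less than one. Fix
$k\geq1$ so large that the same holds for every complex matrix within
distance $3n\pi|e^{3A}\Pi|/k$ of $M$. Take $H$ from
Lemma~\ref{lem:filter} for this $k$.

Choose real vectors $\mathbf b,\mathbf c$ with
$\mathbf c^{T}CA^{r-1}B\mathbf b=1$, and put
\[
G_{0}(s):=\mathbf c^{T}G(s)\mathbf b\,,\qquad
F(s):=\frac{H(s)}{s^{r}G_{0}(s)}\,.
\]
Since $s^{r}G_{0}(s)\to1$ at infinity, $F$ is proper, and there is
$\sigma\geq1$, depending only on $G_{0}$, such that $|F|\leq2|H|$ on
$\re s\geq\sigma$. Finally let
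$\phi(\tau):=\sqrt2\,[\sin\pi\tau\ \cdots\ \sin n\pi\tau]^{T}$. Its
entries are orthonormal on $[0,1]$.

{\em The law.} The period is $3$. At the start of each period all
controller states are set to zero, so it suffices to describe $[0,3)$.
Throughout the period the controller runs the model
$\dot\eta=A\eta+Bu$, $\eta(0)=0$.
\begin{enumerate}
\item On $[0,1)$ it applies $u=0$ and computes
\[
d:=-W_{o}^{\dagger}\int_{0}^{1}e^{A^{T}t}C^{T}z(t)\,dt\,.
\]
\item For $\tau\in[0,1)$ it applies
$u(1+\tau)=\mathbf b\,(F\tilde z)(\tau)$, with the filter $F$ starting
from rest and
\[
\tilde z(\tau):=\phi(\tau)^{T}d+
\mathbf c^{T}\big(z(1+\tau)+Ce^{A(1+\tau)}d\big)\,.
\]
It also computes $\hat x:=\int_{0}^{1}\phi(\tau)\hat y(\tau)\,d\tau$,
where $\hat y(\tau):=\mathbf c^{T}C\eta(1+\tau)$.
\item On $[2,3)$ it applies
\[
u(t)=-B^{T}e^{A^{T}(3-t)}W_{c}^{\dagger}
\big(e^{A}\eta(2)+e^{3A}\Pi\hat x\big)\,.
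\]
\end{enumerate}
The vector in the last parentheses is reachable, by
\eqref{eqn:kalman}. Hence
\begin{equation}\label{eqn:steer}
\eta(3)=-e^{3A}\Pi\hat x\,.
\end{equation}

{\em The gain.} Both $|d|$ and $\|\tilde z\|_{0,1}$ are bounded by a
constant times $\|z\|_{0,3}$. Further,
\[
\|F\tilde z\|_{0,1}\leq e^{\sigma}\|F\tilde z\|_{\sigma,1}
\leq2e^{\sigma}cR^{\kappa}\|\tilde z\|_{0,1}\,.
\]
The vectors $\eta(2)$ and $\hat x$, and so the input in step~3, are
bounded by a constant times $\|F\tilde z\|_{0,1}$. All these constants
depend only on $(A,B,C)$. Thus
$\|u\|_{0,3}\leq c_{2}R^{\kappa}\|z\|_{0,3}$. By causality the same
bound holds on $[0,t]$ for $t\leq3$. Summing squares over periods gives
$\|K\|_{0}\leq c_{2}R^{\kappa}$.

{\em One eigenvalue.} Let $\Gamma\in\G(1,R)$, and let $\lambda$ be a
nonzero eigenvalue of $-\Gamma$. Consider \eqref{eqn:mode} with
$\xi(0)=\xi_{0}$. During the first period
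$\xi(t)=e^{At}\xi_{0}+\eta(t)$. Step~1 gives $d=\lambda Q\xi_{0}$, and
then \eqref{eqn:kalman} gives
\[
\tilde z=\lambda(y^{*}-\hat y)\,,\qquad
y^{*}(\tau):=\phi(\tau)^{T}Q\xi_{0}\,.
\]
Since $\eta(1)=0$, the signal $\hat y$ is the response from rest of
$G_{0}F=s^{-r}H$ to $\tilde z$. As $y^{*}(0)=0$, it follows that
$y^{*}-\hat y$ is the response from rest of
\[
\frac{1}{s\,(1+\lambda s^{-r}H(s))}
\]
to $\dot y^{*}$. By \eqref{eqn:filter} this transfer function is
bounded by $1/k$ on $\re s\geq1$. With Bessel's inequality we obtain
\[
|Q\xi_{0}-\hat x|\leq\|y^{*}-\hat y\|_{0,1}
\leq\frac{e}{k}\,\|\dot y^{*}\|_{0,1}\leq\frac{3n\pi}{k}\,|\xi_{0}|\,.
\]
By \eqref{eqn:kalman} and \eqref{eqn:steer},
$\xi(3)=M\xi_{0}+e^{3A}\Pi(Q\xi_{0}-\hat x)$. The choice of $k$ now
shows that $\Phi_{\lambda}(3)$ has spectral radius less than one.

{\em The network.} As in \cite{tuna08}, choose $T$ with first column
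$\one$ such that $T^{-1}$ has first row $\varrho^{T}$ and
$T^{-1}\Gamma T=\operatorname{diag}(0,\Delta)$, with $\Delta$ upper
triangular. All systems use the same linear law. Applying
$T^{-1}\otimes I$ to the stacked signals therefore merely replaces
$\Gamma$ by $\operatorname{diag}(0,\Delta)$. The first transformed
state receives no input and equals $\bar x(t)$. Because of the resets,
the remaining states are mapped over each period by one fixed matrix.
That matrix is block upper triangular, with diagonal blocks
$\Phi_{\lambda}(3)$ for the nonzero eigenvalues $\lambda$ of $-\Gamma$.
So these states decay exponentially at the times $0,3,6,\ldots$. Within
a period they are bounded by a constant times their norm at its start.
Transforming back completes the proof.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Consider systems \eqref{eqn:system}--\eqref{eqn:z} under (A1) and (A2).
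There are constants $c_{1},c_{2}>0$, depending only on $(A,B,C)$, such
that for every class $\G$, every $\delta>0$, and every
$R\in[1,\infty]$,
\[
c_{1}\,\delta^{-1}R^{\kappa}\ \leq\ g^{*}(\G,\delta,R)\ \leq\
c_{2}\,\delta^{-1}R^{\kappa}\,,
\]
where
\[
\kappa=\begin{cases}
\max\big\{0,\ \frac{rp}{p+2}-1\big\}&\mbox{for }\G_{p}\,,\\[2pt]
r-1&\mbox{for }\G_{\rm all}\,,\\[2pt]
\max\big\{0,\ \frac{r}{2}-1\big\}&\mbox{for }\G_{\rm sym}\,.
\end{cases}
\]
If $\kappa>0$, then no linear law synchronizes $\G(\delta,\infty)$,
whatever the weight $\beta$ in \eqref{eqn:law}.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. If $\kappa=0$, the lower
bound is Lemma~\ref{lem:lower}(ii). Let $\kappa>0$, and put
$R_{0}:=(25\max\{1,2|A|\}/\alpha)^{2}$. For $R\leq R_{0}$ use
Lemma~\ref{lem:lower}(ii) together with $R^{\kappa}\leq R_{0}^{r-1}$.
For $R_{0}<R<\infty$ use Lemma~\ref{lem:lower}(i) with $\beta=0$.
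Finally, a law that synchronizes $\G(\delta,\infty)$ synchronizes
$\G(\delta,R)$ for every finite $R$. Lemma~\ref{lem:lower}(i) then
forces $\|K\|_{\beta}=\infty$ for all $\beta$, contrary to
\eqref{eqn:law}.
\end{proof}

This settles (O1) and (O2). When $C=I$ or $B=I$ we have $r=1$, so for
$\delta\leq1$ the static gains of \cite{tuna08} are optimal among all
linear laws up to a constant factor. For a different kind of example
take a minimal realization of
\[
G(s)=\frac{s^{2}-1}{s^{2}(s^{2}-2)}\,,
\]
which models an inverted pendulum on a cart whose position is measured.
Here $r=2$. Despite the unstable zero, one law of gain $O(1/\delta)$
synchronizes all of $\G_{\rm sym}(\delta,\infty)$. On directed networks
the least gain grows like $R^{1/5}$ for three pendulums, like $R^{1/3}$
for four, and like $R$ when their number is unrestricted.

\section{Marginal problem}\label{sec:marginal}

Lemma~\ref{lem:lower} needs $\alpha>0$. When $R=\infty$ the obstruction
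can be put in a form that also covers $\alpha=0$. Define the master
stability function \cite{pecora98} of a linear law by
\[
\chi(\lambda):=\limsup_{t\to\infty}t^{-1}\log|\Phi_{\lambda}(t)|\,.
\]
The next inequality resembles Bode's sensitivity integral
\cite{bode45}, with the coupling eigenvalue in place of frequency. It
does not require time invariance.

\begin{theorem}\label{thm:integral}
Assume (A1) and $\alpha\geq0$. Let $\nu\in[1,2]$ and $r>\nu$. Then for
every linear law and every $\delta>0$,
\[
\frac{1}{\pi}\int_{-\infty}^{\infty}
\chi\big(\delta-\delta(\jj y)^{\nu}\big)\,\frac{dy}{1+y^{2}}\ \geq\
\alpha\,.
\]
\end{theorem}

\begin{proof}
For $t\geq1$ and $\re w\geq0$ let
$h_{t}(w):=t^{-1}\log|\Phi_{\delta-\delta w^{\nu}}(t)|$. This function
is upper semicontinuous, subharmonic in the open half-plane, and
satisfies $h_{t}(1)\geq\alpha$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eqn:majorant}
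h_{t}(w)\leq c\,(1+|w|^{\nu/r})\,,
\end{equation}
with $c$ independent of $t$ and $w$. Consider harmonic measure at $w=1$
for the half-disc of radius $N$. The arc has measure $O(1/N)$, so it
contributes at most $O(N^{\nu/r-1})$ to the boundary integral of
$h_{t}$. As $N\to\infty$ this bound tends to zero, and the measure on
the diameter increases to $dy/(\pi(1+y^{2}))$. Hence
\[
\alpha\leq\frac{1}{\pi}\int_{-\infty}^{\infty}h_{t}(\jj y)\,
\frac{dy}{1+y^{2}}\,.
\]
The majorant in \eqref{eqn:majorant} is integrable for this measure.
Let $t\to\infty$ through the integers and apply the reverse Fatou
lemma.
\end{proof}

\begin{corollary}
Assume (A1) and $\alpha\geq0$, and let $\delta>0$. A linear law that
synchronizes $\G(\delta,\infty)$ exponentially exists
\begin{enumerate}
\item[(i)] for $\G_{\rm all}$, or for $\G_{p}$ with $p\geq3$, if and
only if $CB\neq0$;
\item[(ii)] for $\G_{\rm sym}$, or for $\G_{2}$, if and only if
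$CB\neq0$ or $CAB\neq0$.
\end{enumerate}
If $\alpha>0$, the same holds with the word ``exponentially'' omitted.
\end{corollary}

\begin{proof}
In each case the stated condition is $r\leq\nu$. It is sufficient by
Lemma~\ref{lem:upper}. Suppose that $r>\nu$ and that such a law exists.
For real $y$ the number $\mu=\delta-2\delta(\jj y)^{\nu}$ lies in
$\Sigma_{\nu}$. Lemma~\ref{lem:network} and the exponential form of
\eqref{eqn:necessary} give $\chi(2\delta-2\delta(\jj y)^{\nu})<0$ for
all $y$. This contradicts Theorem~\ref{thm:integral} applied with
$2\delta$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

For stabilizable, detectable, and exponentially unstable systems that
apply a common linear law to relative outputs, we have found the order
of the least gain that synchronizes all fixed networks within given
spectral bounds. The exponent depends on the systems only through the
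smallest relative degree. It depends on the class of networks only
through the angle of the sector that contains their spectra. Within
this setting, the independence of the LQR design from any upper bound
on the directed coupling can be retained exactly when $CB\neq0$. Our
construction uses a common clock and the exact model, and we have not
optimized its constants. The lower bounds do not address nonlinear laws
or laws that differ from one system to another.

\appendix
\section{Proof of a fact}

\begin{fact}[\cite{dmitriev46,agaev05}]
If $\Gamma\in\Real^{p\times p}$ is connected, then every nonzero
eigenvalue $\lambda$ of $-\Gamma$ satisfies
$|\arg\lambda|\leq\pi/2-\pi/p$.
\end{fact}

\begin{proof}
The claim is trivial for real $\lambda$. By conjugation we may
therefore assume $\arg\lambda=-\psi$ with $0<\psi<\pi/2$. Let
$D\subset\Complex$ be the convex hull of the entries of an eigenvector
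for $\lambda$. Since $e^{\Gamma t}$ is stochastic,
$e^{-\lambda t}D\subset D$ for $t\geq0$. So $D$ contains a spiral that
meets every ray from the origin, and the origin is an interior point of
$D$.

Let $d_{1},\ldots,d_{q}$, $3\leq q\leq p$, be the vertices of $D$ in
counterclockwise order, with $d_{q+1}=d_{1}$. In the triangle
$(0,d_{k},d_{k+1})$ let $\varphi_{k}$ be the angle at $0$ and
$\theta_{k}$ the angle at $d_{k}$. The velocity $-\lambda d_{k}$ makes
the angle $\psi$ with the direction from $d_{k}$ to $0$, on the side of
$d_{k+1}$. It cannot point out of $D$, so $\psi\leq\theta_{k}$. In
particular $\psi+\varphi_{k}<\pi$. The law of sines gives
\[
\frac{|d_{k}|}{|d_{k+1}|}=\cos\varphi_{k}+\cot\theta_{k}\sin\varphi_{k}
\leq\frac{\sin(\psi+\varphi_{k})}{\sin\psi}\,.
\]
Multiply over $k$, and use $\sum\varphi_{k}=2\pi$ and the concavity of
$\log\sin$ on $(0,\pi)$. The result is
$\sin\psi\leq\sin(\psi+2\pi/q)$, that is, $\cos(\psi+\pi/q)\geq0$.
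Therefore $\psi\leq\pi/2-\pi/q\leq\pi/2-\pi/p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{agaev05}
R.~Agaev and P.~Chebotarev.
\newblock On the spectra of nonsymmetric Laplacian matrices.
\newblock {\em Linear Algebra and its Applications}, 399:157--168, 2005.

\bibitem{bode45}
H.W. Bode.
\newblock {\em Network Analysis and Feedback Amplifier Design}.
\newblock Van Nostrand, 1945.

\bibitem{dmitriev46}
N.~Dmitriev and E.~Dynkin.
\newblock On characteristic roots of stochastic matrices.
\newblock {\em Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya},
  10:167--184, 1946.

\bibitem{fax04}
J.A. Fax and R.M. Murray.
\newblock Information flow and cooperative control of vehicle formations.
\newblock {\em IEEE Transactions on Automatic Control}, 49:1465--1476, 2004.

\bibitem{francis88}
B.A. Francis and T.T. Georgiou.
\newblock Stability theory for linear time-invariant plants with periodic
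  digital controllers.
\newblock {\em IEEE Transactions on Automatic Control}, 33:820--832, 1988.

\bibitem{grip15}
H.F. Grip, A.~Saberi, and A.A. Stoorvogel.
\newblock Synchronization in networks of minimum-phase, non-introspective
  agents without exchange of controller states: homogeneous, heterogeneous,
  and nonlinear.
\newblock {\em Automatica}, 54:246--255, 2015.

\bibitem{herman83}
M.R. Herman.
\newblock Une m\'ethode pour minorer les exposants de Lyapounov et quelques
  exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de
  Moser sur le tore de dimension 2.
\newblock {\em Commentarii Mathematici Helvetici}, 58:453--502, 1983.

\bibitem{kpt85}
P.P. Khargonekar, K.~Poolla, and A.~Tannenbaum.
\newblock Robust control of linear time-invariant plants using periodic
  compensation.
\newblock {\em IEEE Transactions on Automatic Control}, 30:1088--1096, 1985.

\bibitem{li10}
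Z.~Li, Z.~Duan, G.~Chen, and L.~Huang.
\newblock Consensus of multiagent systems and synchronization of complex
  networks: a unified viewpoint.
\newblock {\em IEEE Transactions on Circuits and Systems-I}, 57:213--224, 2010.

\bibitem{liu24}
Z.~Liu, A.~Saberi, and A.A. Stoorvogel.
\newblock Scale-free noncollaborative linear protocol design for a class of
  homogeneous multi-agent systems.
\newblock {\em IEEE Transactions on Automatic Control}, 69:3333--3340, 2024.

\bibitem{miller03}
D.E. Miller.
\newblock A new approach to model reference adaptive control.
\newblock {\em IEEE Transactions on Automatic Control}, 48:743--757, 2003.

\bibitem{pecora98}
L.M. Pecora and T.L. Carroll.
\newblock Master stability functions for synchronized coupled systems.
\newblock {\em Physical Review Letters}, 80:2109--2112, 1998.

\bibitem{ransford95}
T.~Ransford.
\newblock {\em Potential Theory in the Complex Plane}.
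\newblock Cambridge University Press, 1995.

\bibitem{seo09}
J.H. Seo, H.~Shim, and J.~Back.
\newblock Consensus of high-order linear systems using dynamic output feedback
  compensator: low gain approach.
\newblock {\em Automatica}, 45:2659--2664, 2009.

\bibitem{stoorvogel26}
A.A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh.
\newblock Scale-free $\delta$-level coherent output synchronization of
  multi-agent systems with adaptive protocols and bounded disturbances.
\newblock {\tt arXiv:2602.10523}, 2026.

\bibitem{tannenbaum80}
A.~Tannenbaum.
\newblock Feedback stabilization of linear dynamical plants with uncertainty
  in the gain factor.
\newblock {\em International Journal of Control}, 32:1--16, 1980.

\bibitem{tuna08}
S.E. Tuna.
\newblock LQR-based coupling gain for synchronization of linear systems.
\newblock {\tt arXiv:0801.3390}, 2008.

\bibitem{tuna09}
S.E. Tuna.
\newblock Conditions for synchronizability in arrays of coupled linear systems.
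\newblock {\tt arXiv:0811.3530}, 2008.

\bibitem{xia15}
T.~Xia and L.~Scardovi.
\newblock Output-feedback synchronizability of linear time-invariant systems.
\newblock {\tt arXiv:1512.01910}, 2015.

\bibitem{zhang11}
H.~Zhang, F.L. Lewis, and A.~Das.
\newblock Optimal design for synchronization of cooperative systems: state
  feedback, observer and output feedback.
\newblock {\em IEEE Transactions on Automatic Control}, 56:1948--1952, 2011.

\end{thebibliography}
\end{document}
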